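# White noise maximizes the degrees of freedom of the truncated SVD in low-rank matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Deledalle and Féral bounded the degrees of freedom of a supercritical singular component in white Gaussian noise by $(\sqrt n+\sqrt m)^2$. They then used this number as a penalty for Gamma and Poisson data, whose variances are unequal. We ask whether unequal variances, or correlations, can increase the degrees of freedom, and we prove that asymptotically they cannot. For every number $k$ of components between the rank of the signal and the size of the matrix, pure white noise is the worst case. This holds for Gaussian noise with any well-conditioned covariance, and for independent sub-exponential entries with comparable variances. The proof rests on an extremal property of the Marchenko–Pastur distribution, whose equality case we identify. We also show that the greedy search proposed with this penalty retains a positive fraction of the noise components of Gamma data.

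## 1 Introduction

### 1.1 Low-rank denoising with unequal variances

A deterministic $n\times m$ matrix $X$ is observed through $Y=X+W$, where $W$ is centered. Let $\Sigma$ be the covariance of the $nm$ entries of $W$, viewed as an operator on matrices. For Gamma or Poisson data, $\Sigma$ is diagonal and its entries $\tau_{ij}^2$ vary with $X_{ij}$.

**Assumption 1.1.** One has $n\le m$ and $n/m\to c\in(0,1]$. The rank of $X$ is at most $r=o(n)$. For a fixed $K$, one has $I\preceq\Sigma\preceq KI$, and one of the following holds:

- **(G)** the entries of $W$ are jointly Gaussian;
- **(I)** they are independent, and $\mathbb E\exp(|W_{ij}|/K)\le2$.

The signal may have arbitrary singular vectors, and its singular values may be repeated, subcritical or arbitrarily large. The degrees of freedom defined below do not change when $Y$ is rescaled. Hence (I) covers Gamma data with a fixed shape, and Poisson data with means bounded away from zero, whenever $\max X_{ij}/\min X_{ij}$ is bounded.

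### 1.2 Degrees of freedom of a set of singular values

Let $Y=\sum_j\sigma_ju_jv_j^t$ be a singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_n$. For a deterministic set $s\subseteq\{1,\dots,n\}$, put $\hat X^s=\sum_{j\in s}\sigma_ju_jv_j^t$. We write $\hat X^k$ when $s=\{1,\dots,k\}$. The degrees of freedom of an estimator $\hat X$ are
$$\mathrm{DOF}(\hat X)=\mathbb E\langle\Sigma^{-1}W,\hat X\rangle ,$$
which equals $\sum_{ij}\mathrm{Cov}(\hat X_{ij},Y_{ij})/\tau_{ij}^2$ for independent entries. This is the covariance penalty [Efr04] for the loss $\|M\|_\Sigma^2=\langle M,\Sigma^{-1}M\rangle$, because
$$\mathbb E\|\hat X-X\|_\Sigma^2=\mathbb E\|Y-\hat X\|_\Sigma^2-nm+2\,\mathrm{DOF}(\hat X).$$

Two values have long been assigned to a fit of rank $k$. Gollob [Gol68] counts its $k(n+m-k)$ parameters. Mandel [Man71] uses
$$\mathcal M_k=\mathbb E\,\Phi_k(Z),\qquad \Phi_k(M)=\sum_{j\le k}\sigma_j(M)^2,$$
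where $Z$ has iid standard Gaussian entries. This is the value of $\mathrm{DOF}(\hat X^k)$ when $Y=Z$. It satisfies
$$km\le\mathcal M_k\le k\big[(\sqrt n+\sqrt m)^2+1\big].$$

Proposition 4.2 of [BDF17] gives the asymptotic bound $(\sqrt n+\sqrt m)^2$ per component for a fixed number of distinct supercritical spikes in white Gaussian noise. That paper adopts the same number as the penalty of an Akaike-type criterion (AIC) in every exponential family. We ask whether the bound survives this change of model.

### 1.3 Main contributions

#### 1.3.1 Mandel's value is a universal upper bound

Under Assumption 1.1 we prove that
$$\mathrm{DOF}(\hat X^k)\le(1+o(1))\,\mathcal M_k\qquad\text{uniformly in }\max(r,1)\le k\le n. \tag{1.1}$$
White noise attains the bound for every $k$. The constant $K$ enters only the $o(1)$, for which we give no rate. We also prove the following:

- For Gaussian noise, the bound holds for every set $s\supseteq\{1,\dots,r\}$, with $k=|s|$. For non-Gaussian noise we treat only the sets $\{1,\dots,k\}$.
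- If $k/n\to\alpha\in(0,1)$, asymptotic equality holds exactly when the noise spectrum is a rescaled Marchenko–Pastur law.
- Adding independent white noise to Gaussian data obeys a Pythagorean form of Ky Fan's inequality (Proposition 3.4).

#### 1.3.2 An extremal property of the Marchenko–Pastur distribution

The limiting spectrum $\mu$ of the noise is generally not explicit, and its support may have many components. We show that a transform of $\mu$ is subordinate, in the sense of complex analysis, to the same transform of the Marchenko–Pastur law. A maximum principle then compares the degrees of freedom for all $\alpha$ at once.

#### 1.3.3 The greedy active set

For non-Gaussian data, [BDF17] minimizes its AIC approximately, by deleting one component at a time from the saturated fit. We compute the limiting size of the selected set for Gamma data with constant mean. It is a positive fraction of $n$, although the signal has rank one.

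### 1.4 Related results in the literature

The divergence of a spectral estimator is computed in [CST13]. For reduced-rank estimators, [MCWZ15] and [Yua16] derive an unbiased estimate of the degrees of freedom and observe that it exceeds the parameter count. Stein's identity for these estimators is justified in [Han18]. These works concern white Gaussian noise. The closest upper bound we know is that of [BDF17].

Spectra of matrices with a variance profile, or with correlated entries, are described by Dyson equations [HLN07, AEK19a, AEK19b]. Rescaling the data can restore the Marchenko–Pastur law [LZK22], and [LSP+26] studies such equalization for general profiles. These works locate or modify the spectrum, whereas (1.1) compares all the unmodified spectra with a single one.

Several ideas in our proofs are borrowed. The inequality in Proposition 2.1 is a rectangular, matrix-valued form of the argument behind the $L^2$ bound of [AEK19a], and its error estimate follows [HT05]. Proposition 2.2 uses Littlewood's subordination principle and Aleksandrov–Clark measures [CMR06]. Lemma 3.1 uses the fact that orthogonally invariant Bayes rules preserve the order of singular values (see [Tsu08]). The weights in Appendix A.4 come from the barrier method [BSS12]. The passage to non-Gaussian entries is a Lindeberg interpolation, in the spirit of [Cha06, BvH24].

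### 1.5 Organization of the paper

Section 2 establishes the extremal property. Section 3 derives the bounds on degrees of freedom. Section 4 treats the greedy search. The longer proofs are in Appendix A.

## 2 An extremal property of the Marchenko–Pastur distribution

### 2.1 Limiting spectral distributions

Put $\lambda_j=\sigma_j^2/m$ and $c_\pm=1\pm\sqrt c$. Let $\mu_c$ be the Marchenko–Pastur distribution on $[c_-^2,c_+^2]$.

**Definition 2.1.** The class $\mathcal P_c$ consists of the compactly supported probability measures $\mu$ on $[0,\infty)$ with $\mu(\{0\})=0$ whose transform
$$\phi(z)=\int\frac{x}{z-x}\,\mu(dx)$$
satisfies $|\phi|\le c^{-1/2}$ on $\mathbb C\setminus[0,\infty)$.

**Proposition 2.1.** *Under Assumption 1.1, every subsequence has a further subsequence along which $n^{-1}\sum_j\delta_{\lambda_j}$ converges weakly, in probability, to some $\mu\in\mathcal P_c$ of mean at least $1$. The limit is unchanged if $X$ is replaced by $0$, or $W$ by a Gaussian matrix with the same covariance.*

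It suffices to prove our bounds along such subsequences, so from now on $\mu$ denotes the limit.

The function $\phi$ is a bounded Cauchy transform. It therefore has boundary values almost everywhere, and
$$x\,\mu(dx)=-\pi^{-1}\operatorname{Im}\phi(x+i0)\,dx .$$
In particular $\mu$ is absolutely continuous. Define
$$D(x)=1+c+2c\operatorname{Re}\phi(x+i0),\qquad\text{so that}\quad c_-^2\le D\le c_+^2. \tag{2.1}$$
We shall see that components located near $x$ use, on average, $mD(x)$ degrees of freedom each.

For $\alpha\in(0,1)$, choose $x_\alpha$ and $\theta_\alpha$ such that $\mu((x_\alpha,\infty))=\mu_c((\theta_\alpha,\infty))=\alpha$. Put $\theta_1=c_-^2$.

### 2.2 Comparison with white noise

**Proposition 2.2.** *Let $\mu\in\mathcal P_c$. For every real $\theta$,*
$$\int(D-\theta)_+\,d\mu\le\int(t-\theta)_+\,\mu_c(dt). \tag{2.2}$$
*For every $\alpha\in(0,1)$,*
$$\int_{x_\alpha}^\infty D\,d\mu\le\int_{\theta_\alpha}^\infty t\,\mu_c(dt), \tag{2.3}$$
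*with equality if and only if $\mu$ is a dilation of $\mu_c$.*

*Proof.* The map $J(p)=(1+p)(1+cp)/p$ sends the half-disc
$$\Omega=\{p:\ |p|<c^{-1/2},\ \operatorname{Im}p<0\}$$
conformally onto the upper half-plane $\mathbb C^+$. By the Marchenko–Pastur equation, its inverse is the transform $\phi_c$ of $\mu_c$.

Since $\phi(\mathbb C^+)\subseteq\Omega$, the function $\omega=J\circ\phi$ maps $\mathbb C^+$ into itself, and $\phi=\phi_c\circ\omega$. On the negative axis $-1<\phi<0$, so $\omega<0$ there. Also $\omega(0^-)=0$, because $\mu(\{0\})=0$. At infinity $\omega(z)\sim z/\bar x$, where $\bar x$ is the mean of $\mu$.

It follows that for each $t>0$ there is a finite positive measure $\nu_t$ on $[0,\infty)$ with
$$\frac1{\omega(z)-t}=\int\frac{\nu_t(dx)}{z-x}. \tag{2.4}$$
Letting $z\uparrow0$ shows that $Q_t(dx)=(t/x)\,\nu_t(dx)$ is a probability measure. The identity $\phi=\phi_c\circ\omega$ becomes
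$$\mu=\int Q_t\,\mu_c(dt). \tag{2.5}$$

Now consider
$$U(p)=-\pi^{-1}\operatorname{Im}p\,\big(1+c+2c\operatorname{Re}p-\theta\big)_+ .$$
On $\Omega$ it is the positive part of a harmonic function, so it is subharmonic. The function $U\circ\phi_c$ is bounded and continuous up to the real axis. On the support of $\mu_c$ one has $1+c+2c\operatorname{Re}\phi_c(t)=t$, so its boundary values are the density of $t(t-\theta)_+\mu_c(dt)$. The maximum principle bounds $U\circ\phi_c$ by the Poisson integral of this density. Evaluating at $\omega(z)$ gives
$$U(\phi(z))\le-\frac1\pi\operatorname{Im}\int\frac{t(t-\theta)_+}{\omega(z)-t}\,\mu_c(dt).$$
By (2.4), the right side is the Poisson integral of the measure $\int t(t-\theta)_+\nu_t\,\mu_c(dt)$. Take boundary values and divide by $x$. We obtain the inequality of measures
$$(D-\theta)_+\,\mu\le\int(t-\theta)_+\,Q_t\,\mu_c(dt). \tag{2.6}$$
Comparing total masses proves (2.2). Taking $\theta=\theta_\alpha$ and using $\int_{x_\alpha}^\infty(D-\theta)\,d\mu\le\int(D-\theta)_+\,d\mu$ proves (2.3).

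Suppose that (2.3) is an equality. Then the two measures in (2.6) coincide and give no mass to $[0,x_\alpha]$. Thus $Q_t$ is carried by $(x_\alpha,\infty)$ for $\mu_c$-almost every $t>\theta_\alpha$. By (2.5), $Q_t$ is then carried by $[0,x_\alpha]$ for $\mu_c$-almost every $t<\theta_\alpha$.

Apply (2.4) with one value of $t$ of each kind. It shows that $\omega$ extends analytically, with real values, across $\mathbb R\setminus\{x_\alpha\}$, and that $\omega$ is bounded above on $(-\infty,x_\alpha)$. The first property confines the measure in the Nevanlinna representation of $\omega$ to $\{x_\alpha\}$. The second excludes an atom there. Hence $\omega(z)=z/\bar x$, and $\mu$ is a dilation of $\mu_c$.

Conversely, a dilation has $D(x)=x/\bar x$ on its support, which gives equality. ∎

## 3 Degrees of freedom beyond white noise

The Marchenko–Pastur theorem, together with the upper bound on $\mathcal M_k$ in Section 1.2, gives
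$$\frac{\mathcal M_k}{km}\to c_+^2\ \text{ if }\ \frac kn\to0,\qquad \frac{\mathcal M_k}{nm}\to\int_{\theta_\alpha}^\infty t\,\mu_c(dt)\ \text{ if }\ \frac kn\to\alpha>0. \tag{3.1}$$

### 3.1 A positive proportion of the components

**Proposition 3.1.** *Under Assumption 1.1, if $k/n\to\alpha\in(0,1)$, then*
$$\frac{\mathrm{DOF}(\hat X^k)}{nm}\to\int_{x_\alpha}^\infty D\,d\mu .$$
*Consequently $\lim\mathrm{DOF}(\hat X^k)/\mathcal M_k\le1$, with equality if and only if $\mu$ is a dilation of $\mu_c$.*

The error here is $o(nm)$, which is too large when $k=o(n)$. That range requires bounds on single components.

### 3.2 Gaussian noise with a general covariance

Write $\mathrm{df}_j=\mathrm{DOF}(\hat X^{\{j\}})$. Under (G), split $W=W'+Z$ into independent Gaussian matrices, with $Z$ standard. Since $\mathbb E[Z\mid W]=\Sigma^{-1}W$,
$$\mathrm{df}_j=\mathbb E\,d_j,\qquad d_j=\sigma_j\,u_j^tZv_j .$$
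Let $\bar d_j=\mathbb E[d_j\mid W',\sigma_1,\dots,\sigma_n]$.

**Lemma 3.1.** *For $j\le l$,*
$$\bar d_j\le\bar d_l+m(\lambda_j-\lambda_l). \tag{3.2}$$
*If $w_1,\dots,w_n$ are bounded $C^1$ functions of $(\lambda_1,\dots,\lambda_n)$ with bounded derivatives, then*
$$\mathbb E\sum_lw_ld_l=\mathbb E\sum_l\Big[(m-n+1)w_l+2\lambda_l\frac{\partial w_l}{\partial\lambda_l}+2\sum_{i\ne l}\frac{\lambda_lw_l}{\lambda_l-\lambda_i}\Big]. \tag{3.3}$$

*Proof.* Given $W'$, the ordered singular values have density proportional to $e^{-|\sigma|^2/2+\Lambda(\sigma)}\Delta(\sigma)$, where
$$\Delta(\sigma)=\prod_j\sigma_j^{m-n}\prod_{i<j}(\sigma_i^2-\sigma_j^2),\qquad \Lambda(\sigma)=\log\int e^{\sum_j\sigma_ju_j^t(X+W')v_j}\,du\,dv .$$
The integral is over uniformly distributed orthonormal frames. Thus $\bar d_j=\sigma_j^2-\sigma_j\partial_j\Lambda$.

The function $\Lambda$ is convex and invariant under permutations and sign changes. Hence $\partial_1\Lambda\ge\dots\ge\partial_n\Lambda\ge0$ at ordered nonnegative $\sigma$, which gives (3.2).

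For (3.3), integrate by parts against the vector field $(\sigma_lw_l)_l$. There are no boundary terms: $\Delta$ vanishes where $\sigma_l=\sigma_{l+1}$, and the normal component of the field vanishes where $\sigma_n=0$. ∎

Inequality (3.2) bounds one component by an average of those just below it. This is the main tool for the next statement.

**Proposition 3.2.** *Under Assumption 1.1 with (G), the following hold.*

*(a) For each fixed $R$, $\mathrm{df}_j\le m(c_+^2+o(1))$ uniformly over the $j$ with $\mathbb E\lambda_j\le R$. For $R$ large, these include all $j>r$.*

*(b) $\sum_{j\le r}\mathrm{df}_j\le rm(c_+^2+o(1))$.*

*(c) For every $\theta$, $\ n^{-1}\sum_{j>r}(\mathrm{df}_j/m-\theta)_+\to\int(D-\theta)_+\,d\mu$.*

**Proposition 3.3.** *Under Assumption 1.1 with (G),*
$$\limsup_{n\to\infty}\ \max_{s\supseteq\{1,\dots,r\},\ s\ne\emptyset}\ \frac{\mathrm{DOF}(\hat X^s)}{\mathcal M_{|s|}}\le1 .$$

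*Proof.* Take any sequence of such sets, and pass to a subsequence with $|s|/n\to\alpha$. If $\alpha=0$, use (3.1) and parts (a) and (b) of Proposition 3.2. If $\alpha>0$, parts (b) and (c) give
$$\limsup\frac{\mathrm{DOF}(\hat X^s)}{nm}\le\alpha\theta_\alpha+\int(D-\theta_\alpha)_+\,d\mu .$$
Conclude with (2.2) and (3.1). ∎

The sequence of models is arbitrary. The bound is therefore uniform over all signals of rank at most $r$ and all covariances between $I$ and $KI$.

Formula (3.3) with $w_l=\mathbf 1_{l\le k}$ also gives the known lower bound $\mathrm{DOF}(\hat X^k)\ge k(n+m-k)$. So the values of Gollob and Mandel enclose the truth throughout this class. For square matrices and $r\le k=o(n)$, the range is asymptotically $2kn$ to $4kn$.

Neither the restriction on $s$ nor the upper bound on $\Sigma$ can simply be dropped. Indeed, (3.3) gives $\mathrm{df}_1\ge\mathbb E[\sigma_1/(\sigma_1-\sigma_2)]$. This tends to infinity with $a$ for $Y=aP+Z$, where $P$ has rank two and equal nonzero singular values. It also does so for $Y=a\xi P+Z$, with $\xi$ an independent standard Gaussian variable.

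**Proposition 3.4.** *Under Assumption 1.1 with (G), let $Z'$ be a standard Gaussian matrix independent of $Y$. Uniformly in $\max(r,1)\le k\le n$ and in bounded $t\ge0$,*
$$\mathbb E\,\Phi_k(Y+\sqrt t\,Z')\le\mathbb E\,\Phi_k(Y)+(1+o(1))\,\mathbb E\,\Phi_k(\sqrt t\,Z').$$

*Proof.* The function
$$\Phi_k(Y)=\max_{\operatorname{rank}M\le k}\big(2\langle M,Y\rangle-\|M\|_F^2\big)$$
is convex, and $2\hat X^k$ is a subgradient. Put $W_t=W+\sqrt tZ'$. Then $\mathbb E[Z'\mid W_t]=\sqrt t\,(\Sigma+t)^{-1}W_t$. Hence the derivative of $\mathbb E\Phi_k(X+W_t)$ in $t$ is $\mathrm{DOF}(\hat X^k)$ in the model with covariance $\Sigma+t$. Integrate the bound of Proposition 3.3. ∎

### 3.3 Data sampled from an exponential family

**Lemma 3.2.** *Under Assumption 1.1 with (I), let $W^G$ be Gaussian with the covariance of $W$. If $\max(r,1)\le k=o(n)$, then*
$$\mathbb E\,\Phi_k(X+W)-\mathbb E\,\Phi_k(X+W^G)=o(km).$$

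**Proposition 3.5.** *Under Assumption 1.1 with (I), the bound (1.1) holds, however ties between singular values are broken.*

*Proof.* We may assume that $k/n\to\alpha$. Proposition 3.1 covers $0<\alpha<1$.

If $\alpha=1$, Weyl's inequality gives $\|Y-\hat X^k\|_F^2\le(n-k)\|W\|_F^2/(k+1-r)$. By Cauchy–Schwarz, $\mathrm{DOF}(\hat X^k)=\mathrm{DOF}(Y)+o(nm)=nm+o(nm)$, as required.

If $\alpha=0$, fix $t\in(0,1)$. Convexity of $\Phi_k$ gives
$$2t\,\mathrm{DOF}(\hat X^k)\le\mathbb E\,\Phi_k(X+W+t\Sigma^{-1}W)-\mathbb E\,\Phi_k(X+W).$$
Both noise matrices satisfy (I), with a larger $K$. Lemma 3.2 replaces them by Gaussian matrices at a cost of $o(km)$. The first has covariance
$$\Sigma+2t+t^2\Sigma^{-1}\preceq\Sigma+2t+t^2 .$$
By Jensen's inequality and Proposition 3.4, the right side is at most $(2t+t^2+o(1))\mathcal M_k$. Divide by $2t$, let $n\to\infty$, and then let $t\to0$. ∎

## 4 The greedy active set for Gamma measurements

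Let $q(Y;M)$ be the likelihood at the mean matrix $M$, and fix $\varepsilon>0$. The greedy rule of [BDF17] puts $j$ in its active set $\tilde s$ exactly when
$$T_j:=2\log\frac{q(Y;\max[Y,\varepsilon])}{q(Y;\max[Y-\sigma_ju_jv_j^t,\varepsilon])}>(\sqrt n+\sqrt m)^2 ,$$
with maxima taken entrywise.

Section 3 justifies the right side as a bound on degrees of freedom. The left side, however, measures the curvature of the likelihood at $Y$, and this differs from its curvature at $X$.

**Proposition 4.1.** *Let $n/m\to c\in(0,1]$, and let the $Y_{ij}$ be iid Gamma variables with mean $1$ and shape $L>2$. Put $\gamma=\mathbb E[Y_{11}^{-2}\mathbf 1_{Y_{11}>\varepsilon}]$. Then, in probability,*
$$|\tilde s|/n\to\mu_c\big((c_+^2/\gamma,\infty)\big).$$

As $\varepsilon\to0$, $\gamma$ increases to $L^2/((L-1)(L-2))>1$. The limit is therefore positive for all small $\varepsilon$. For square matrices and $L=3$, it approaches about $0.42$. This statement concerns the selection step only, not the shrinkage that follows it.

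## Appendix A. Proof of the main results

Constants $C$ may depend on $K$, on $c$ and on parameters that have been fixed. We use the following standard facts:

- Weyl's inequality gives $\sigma_{j+r}(Y)\le\sigma_j(W)$, and the same with $Y$ and $W$ exchanged.
- Under (G), $\mathbb E\|W\|\le2\sqrt{Km}$. Each singular value of $Y$ or $W$ has sub-Gaussian fluctuations of order $\sqrt K$.
- Under (I), $\mathbb E\|W\|^4\le Cm^2\log^2m$, by symmetrization and the noncommutative Khintchine inequality.

Square brackets, as in $h[x,y]$, denote divided differences. We put
$$A(Y)=\frac1{\sqrt m}\begin{pmatrix}0&Y\\Y^t&0\end{pmatrix}.$$

### A.1 A technical result on spectral functions

Let $\bar w$ be a smooth, positive, bounded function with $0\le\bar w'\le\beta\bar w$, where $1\le\beta\le m^{1/10}$. With $A=A(Y)$, put
$$q_{ij}=\bar w(A)_{ii}+\bar w(A)_{n+j,n+j},\qquad\text{so that}\quad\sum_{ij}q_{ij}\le m\operatorname{tr}\bar w(A).$$
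Let $\partial_{ij}$ denote the derivative in $Y_{ij}$.

**Lemma A.1.** *Let $F=\operatorname{tr}\chi(A)$, where $\chi$ is smooth and $|\chi^{(p)}|\le B\bar w$ for some $p\in\{2,3\}$. Then*
$$|\partial_{ij}^pF|\le CBm^{-p/2}q_{ij},\qquad|\partial_{ij}q_{ij}|\le C\beta m^{-1/2}q_{ij}. \tag{A.1}$$
*Under (I), take $W^G$ independent of $W$ and set $Y=X+W\cos\vartheta+W^G\sin\vartheta$. If $p=3$, then*
$$\Big|\frac d{d\vartheta}\mathbb EF\Big|\le CBm^{-1/2}\,\mathbb E\operatorname{tr}\bar w(A). \tag{A.2}$$

*Proof.* Let $(y_a,\psi_a)$ be the eigenpairs of $A$. Put $\pi_a=\psi_a(i)^2+\psi_a(n+j)^2$, so that $\sum_a\pi_a=2$ and $q_{ij}=\sum_a\pi_a\bar w(y_a)$. In this eigenbasis, $H=\partial_{ij}A$ satisfies $|H_{ab}|\le\sqrt{\pi_a\pi_b/m}$. The standard derivative formula is
$$\partial_{ij}^pF=(p-1)!\sum_{a_1,\dots,a_p}\chi'[y_{a_1},\dots,y_{a_p}]\,H_{a_1a_2}\cdots H_{a_pa_1}.$$
Since $\bar w$ is nondecreasing, the divided difference is at most $B\sum_l\bar w(y_{a_l})$ in absolute value. This proves the first bound. The second follows in the same way from
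$$(\partial_{ij}\bar w(A))_{ab}=\bar w[y_a,y_b]H_{ab},\qquad 0\le\bar w[y_a,y_b]\le\beta\big(\bar w(y_a)+\bar w(y_b)\big).$$

For (A.2), let $\xi$ be the $(i,j)$ noise entry and $\dot\xi$ its derivative in $\vartheta$. Let a superscript $0$ denote evaluation at $\xi=0$. By (A.1), between $0$ and $\xi$ the quantity $q_{ij}$ stays within a factor $e^{C\beta|\xi|/\sqrt m}$ of $q_{ij}^0$. By independence, $\mathbb Eq_{ij}^0\le C\,\mathbb Eq_{ij}$.

Expand $\partial_{ij}F$ to first order at $\xi=0$. Since $\mathbb E\dot\xi=\mathbb E\dot\xi\xi=0$, only the remainder contributes. The exponential moments then give
$$|\mathbb E[\dot\xi\,\partial_{ij}F]|\le CBm^{-3/2}\,\mathbb Eq_{ij}.$$
Sum over $i$ and $j$. ∎

### A.2 Proof of Proposition 2.1

**Reduction to Gaussian noise.** The signal changes the empirical distribution function by at most $r/n$, so take $X=0$. For smooth compactly supported $\chi$, the variance of $n^{-1}\operatorname{tr}\chi(A)$ tends to zero. Under (G) this follows from the Poincaré inequality. Under (I) it follows from the Efron–Stein inequality over rows, since changing one row changes the trace by $O(1)$.

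By (A.2) with $\bar w=1$, the expectation changes by $o(1)$ when $W$ is replaced by $W^G$. We may thus assume (G). The bounds on $\|W\|$ give subsequential limits $\mu$ with compact support and mean at least $1$.

**No atom at zero.** Let $M$ consist of the first $n-l$ rows of $W=W'+Z$. The sum $\sum_j\sigma_j(M)^{-2}$ equals the sum of the inverse squared distances from each row to the span of the others. Given $W'$ and the other rows, each squared distance is noncentral chi-squared with at least $l+1$ degrees of freedom. The sum therefore has mean at most $n/(l-1)$. By interlacing,
$$\mathbb E\,\#\{j:\lambda_j\le\delta\}\le l+\delta mn/(l-1).$$
Taking $l=\lceil\sqrt\delta\,n\rceil$ and then $\delta\to0$ shows that $\mu(\{0\})=0$.

**The bound on $\phi$.** Fix $z\in\mathbb C^+$. Put $G=(z-A)^{-1}$ and $g=\mathbb EG$, and define the linear map $\mathcal S(M)=\mathbb E[AMA]$. Gaussian integration by parts gives $\mathbb E[AG]=\mathbb E[\mathcal S(G)G]$, that is,
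$$zg-I=\mathcal S(g)g+\mathcal E,\qquad\mathcal E=\mathbb E[\mathcal S(G-g)G]. \tag{A.3}$$
Each entry of $\mathcal S(G)$ has the form $\operatorname{tr}(B_{xy}G)$, with
$$\sum_{x,y}\|B_{xy}\|_F^2=\sum_{x,y,a,b}(\mathbb EA_{xa}A_{by})^2=\frac{4\operatorname{tr}\Sigma^2}{m^2}\le4K^2 .$$
The Poincaré inequality gives $\mathrm{Var}(\operatorname{tr}BG)\le C\|B\|_F^2/m$. Hence $\|\mathcal E\|_F\le Cm^{-1/2}$.

Let $V=-\operatorname{Im}g=\operatorname{Im}z\;\mathbb E[GG^*]$. Then $V\succeq C^{-1}I$, so $\|g^{-1}\|\le C$. By (A.3), $g^{-1}=z-\mathcal S(g)+o(1)$ in operator norm. Taking imaginary parts gives, for large $n$,
$$g^{-1}V(g^*)^{-1}=\operatorname{Im}g^{-1}\succeq\mathcal S(V),\qquad\text{that is,}\quad g\,\mathcal S(V)\,g^*\preceq V. \tag{A.4}$$

Since $W$ and $-W$ have the same law, $g=g_1\oplus g_2$ and $V=V_1\oplus V_2$ are block diagonal. Set
$$P_1=m^{-1/2}\,V_1^{-1/2}g_1WV_2^{1/2},\qquad P_2=m^{-1/2}\,V_2^{-1/2}g_2W^tV_1^{1/2}.$$
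By (A.4), $\mathbb E\|P_1\|_F^2\le n$ and $\mathbb E\|P_2\|_F^2\le m$. The trace of the first block of (A.3) reads
$$\mathbb E\sum_j\frac{\lambda_j}{z^2-\lambda_j}=\mathbb E\operatorname{tr}(P_1P_2)+O(1).$$
By Cauchy–Schwarz, its modulus is at most $\sqrt{nm}+O(1)$. Dividing by $n$ gives $|\phi(z^2)|\le c^{-1/2}$, and $z^2$ ranges over $\mathbb C\setminus[0,\infty)$. ∎

### A.3 Proof of Proposition 3.1

Fix $0<\delta<x_\alpha$. Let $w$ be smooth and nondecreasing, equal to $0$ below $x_\alpha-\delta$ and to $1$ above $x_\alpha+\delta$. Put $\hat X^w=\sum_jw(\lambda_j)\sigma_ju_jv_j^t$.

The indices with $w(\lambda_j)\ne\mathbf 1_{j\le k}$ have asymptotic proportion at most $\mu([x_\alpha-\delta,x_\alpha+\delta])$. They satisfy $\lambda_j\le\max(x_\alpha+\delta,\lambda_{k+1})$. Moreover $\lambda_{k+1}\le\|W\|_F^2/(m(k+1-r))$ is bounded in $L^2$. By Cauchy–Schwarz,
$$\limsup\frac{|\mathrm{DOF}(\hat X^k)-\mathrm{DOF}(\hat X^w)|}{nm}\le C\,\mu([x_\alpha-\delta,x_\alpha+\delta])^{1/2}. \tag{A.5}$$

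The estimator $\hat X^w$ is the gradient of $m\operatorname{tr}\chi(A)$, where $\chi'(x)=xw(x^2)/2$. Under (G), Stein's identity gives $\mathrm{DOF}(\hat X^w)=\mathbb E\operatorname{div}\hat X^w$. Under (I), the bound (A.1) with $\bar w=1$ gives $|\partial_{ij}^2\hat X^w_{ij}|\le Cm^{-1/2}$. A Taylor expansion in each entry then yields the same identity up to $O(n\sqrt m)$.

With $h(x)=xw(x)$, the divergence formula [CST13, Theorem IV.3], extended to ties by continuity, is
$$\operatorname{div}\hat X^w=\sum_j\big[(m-n+1)w(\lambda_j)+2\lambda_jw'(\lambda_j)\big]+\sum_{i\ne j}h[\lambda_i,\lambda_j]. \tag{A.6}$$
The function $h[x,y]$ is bounded and continuous, so
$$\frac{\mathrm{DOF}(\hat X^w)}{nm}\to(1-c)\int w\,d\mu+c\iint h[x,y]\,\mu(dx)\mu(dy).$$
Since $\mu$ is absolutely continuous and $\phi$ is bounded, dominated convergence shows that the double integral equals
$$\lim_{\eta\downarrow0}\,2\int h(x)\operatorname{Re}\frac{1+\phi(x+i\eta)}{x+i\eta}\,\mu(dx)=2\int w\,(1+\operatorname{Re}\phi)\,d\mu .$$
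Thus $\mathrm{DOF}(\hat X^w)/(nm)\to\int wD\,d\mu$. Let $\delta\to0$ and use (A.5). The last assertion follows from (2.3) and (3.1). ∎

### A.4 Proof of Proposition 3.2

**Part (a).** For $j>r$ we have $\lambda_j\le\|W\|^2/m$, so $\mathbb E\lambda_j$ is bounded. Now take any sequence $j=j_n$ with $\mathbb E\lambda_j\le R$. By Gaussian concentration, we may pass to a subsequence on which $\lambda_j$ converges in $L^2$ to a constant $x_0$. Then $j/n\to\mu((x_0,\infty))$.

*First case: $\mu((x_0-\epsilon,x_0))>0$ for every $\epsilon>0$.* Choose $a$ and $b$ with
$$\mu((x_0,\infty))<a<b<\mu((x_0-\epsilon,\infty)).$$
Take expectations in (3.2) and average over $an<l\le bn$. By Proposition 3.1 and (2.1), the average of $\mathrm{df}_l/m$ is at most $c_+^2+o(1)$. The average of $\mathbb E(\lambda_j-\lambda_l)$ is at most $\epsilon+o(1)$. Let $\epsilon\to0$.

*Second case: $\mu((x_0-\epsilon,x_0))=0$ for some $\epsilon>0$.* Fix $\delta,\eta\in(0,1)$. Put $w_l=0$ for $l<j$, and
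$$w_l=\frac{\delta^2}{n}R_l^2,\qquad R_l=\frac1{y-\lambda_l}\qquad\text{for }l\ge j,$$
where $y>\lambda_j$ is determined by $\sum_lw_l=1$. Then $y\le\lambda_j+\delta$ and $R_l\le\sqrt n/\delta$. Implicit differentiation gives $0\le\partial y/\partial\lambda_l\le1$. Cauchy–Schwarz gives $\sum_lw_l(y-\lambda_l)\le\delta$. By (3.2),
$$\mathrm{df}_j\le m\delta+\mathbb E\sum_lw_ld_l .$$
We bound the terms of (3.3) in turn.

- The first terms sum to $m-n+1$.
- Since $\partial w_l/\partial\lambda_l\le2w_lR_l$, the derivative terms sum to at most $4y\sqrt n/\delta$.
- For $i,l\ge j$, the identity $\lambda_lR_l^2=yR_l^2-R_l$ gives
$$\frac{\lambda_lw_l-\lambda_iw_i}{\lambda_l-\lambda_i}\le y(w_lR_i+w_iR_l).$$
These pairs therefore contribute at most $2y\sum_{i\ge j}R_i$.
- The pairs $i<j\le l$ contribute at most
$$-2\sum_{l\ge j}\sum_{i<j}\frac{w_l\lambda_l}{\lambda_i-\lambda_l+\eta}\le-2\sum_{i<j}\frac{\lambda_j}{\lambda_i-\lambda_j+\eta}+\frac{2n\delta(\lambda_j+\eta)}{\eta^2}.$$

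Only $o(n)$ indices $i\ge j$ have $\lambda_i>x_0-\epsilon/2$, in probability. Since $n^{-1}\sum_{i\ge j}R_i^2=\delta^{-2}$, their contribution to $n^{-1}\sum_{i\ge j}R_i$ tends to zero by Cauchy–Schwarz. The whole of that average is at most $1/\delta$, so we may pass to the limit in expectations. This gives
$$\limsup\frac{\mathrm{df}_j}m\le1-c+2c(x_0+\delta)\int_{x<x_0}\frac{\mu(dx)}{x_0-x}-2cx_0\int_{x>x_0}\frac{\mu(dx)}{x-x_0+\eta}+\frac{C\delta}{\eta^2}.$$
Let $\delta\to0$, then $\eta\to0$. If $x_0=0$, the bound becomes $1-c$. Otherwise it becomes $\lim_{x\uparrow x_0}D(x)$, which is at most $c_+^2$.

**Part (b).** Choose $C_0$ so that $\|W\|^2\le(C_0-1)m$ outside an event of exponentially small probability. Let $w$ be smooth and nondecreasing, equal to $0$ below $C_0$ and to $1$ above $C_0+1$. Since $|d_j|\le\|W\|\|Z\|$ for $j>r$,
$$\sum_{j\le r}\mathrm{df}_j=\mathrm{DOF}(\hat X^w)+\sum_{j\le r}\mathbb E[(1-w(\lambda_j))d_j]+o(1). \tag{A.7}$$

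The divergence (A.6) is always $O(m^2)$. Outside the exceptional event, it equals
$$\sum_{j\le r}w(\lambda_j)\Big(m-n+2\sum_{i>r}\frac{\lambda_j}{\lambda_j-\lambda_i}\Big)+O(r^2).$$
There, $m^{-1}\big(m-n+2\sum_{i>r}x/(x-\lambda_i)\big)$ is bounded for $x\ge C_0$, and it converges to $D(x)$ in probability, uniformly in such $x$. As $r^2=o(rm)$,
$$\mathrm{DOF}(\hat X^w)\le mc_+^2\sum_{j\le r}\mathbb Ew(\lambda_j)+o(rm).$$

For the remaining terms, uniformly in $j\le r$,
$$\mathbb E[(1-w(\lambda_j))d_j]\le mc_+^2\,\mathbb E[1-w(\lambda_j)]+o(m).$$
Indeed, if $\mathbb E\lambda_j\le C_0+2$, then $\mathrm{Var}\,w(\lambda_j)\to0$ and $\mathbb Ed_j^2=O(m^2)$, so part (a) applies. Otherwise $w(\lambda_j)=1$ outside an exponentially unlikely event, and $|(1-w(\lambda_j))d_j|\le C\sqrt m\,\|Z\|$. Insert both estimates in (A.7).

**Part (c).** For $a\in(0,1)$, put $e_n(a)=\mathrm{df}_j/m$ with $j=\max(\lceil an\rceil,r+1)$. By (3.2), both $\mathbb E\lambda_j$ and $\mathbb E\lambda_j-\mathrm{df}_j/m$ are nonincreasing in $j$. Both are uniformly bounded for $j>r$.

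By Helly's theorem, every subsequence of $(e_n)$ has a further subsequence that converges almost everywhere. Proposition 3.1 gives the integral of the limit over each compact subinterval of $(0,1)$, and so identifies the limit as $D(x_a)$. The map $a\mapsto x_a$ carries Lebesgue measure to $\mu$. Bounded convergence completes the proof. ∎

### A.5 Proof of Lemma 3.2

Put $\beta=m^{1/10}$ and, for a threshold $b$,
$$w(x)=\frac1{1+e^{-\beta(x-b)}},\qquad\bar w=w+m^{-2},\qquad f(x)=(x^2-b^2)\,w(x).$$
Choose $b$ so that $\mathbb E\operatorname{tr}w(A)=k+1/m$ in the Gaussian model.

For large $n$ we have $1/2\le b\le C$. The lower bound holds because a positive proportion of the $\lambda_j$ exceed $1/4$, while $k=o(n)$. The upper bound holds because at most $r\le k$ eigenvalues of $A$ exceed $\|W^G\|/\sqrt m$. It follows that
$$|w^{(p)}|\le C\beta^p\bar w\quad(p\le3),\qquad|f'''|\le C\beta^3\bar w .$$
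On $(-\infty,0]$, both $w$ and $|f|$ are at most $m^{-2}$. Nonpositive eigenvalues therefore contribute $O(1/m)$ to their traces.

**Comparison of expectations.** Apply (A.2) to $\chi=\bar w$ and use Gronwall's lemma. Along the whole interpolation,
$$\mathbb E\operatorname{tr}w(A)=k\big(1+O(m^{-1/5})\big).$$
Applying (A.2) to $\chi=f$ then shows that $\mathbb E\operatorname{tr}f(A)$ differs by $O(km^{-1/5})$ between the two models. It remains to prove that, in each model,
$$m^{-1}\,\mathbb E\Phi_k=kb^2+\mathbb E\operatorname{tr}f(A)+o(k). \tag{A.8}$$

**Concentration.** Let $F=\operatorname{tr}w(A)$. The Efron–Stein inequality bounds $\mathrm{Var}\,F$ by the sum over $(i,j)$ of the mean squared change in $F$ when $W_{ij}$ is set to zero. Expand $F$ and $\partial_{ij}F$ at $W_{ij}=0$, using (A.1) as in the proof of Lemma A.1. Since $q_{ij}\le4$, we obtain
$$\mathrm{Var}\,F\le C\sum_{ij}\mathbb E(\partial_{ij}F)^2+\frac{C\beta^4}{m^2}\sum_{ij}\mathbb Eq_{ij}.$$
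Also $\sum_{ij}(\partial_{ij}F)^2\le2m^{-1}\operatorname{tr}w'(A)^2\le2\beta^2F/m$. Hence $\mathrm{Var}\,F\le C\beta^4k/m$, and
$$\mathbb E(F-k)^2\le Ck^2m^{-2/5}. \tag{A.9}$$

**Proof of (A.8).** For $x\ge0$,
$$(x^2-b^2)_+\le f(x)+C\beta^{-1}(\log m)\,w(x)+m^{-2}.$$
Together with $\Phi_k/m\le kb^2+\sum_j(\lambda_j-b^2)_+$, this gives the upper bound.

For the lower bound, put $w_j=w(\sqrt{\lambda_j})\in[0,1]$. Each term of $\sum_j(w_j-\mathbf 1_{j\le k})(\lambda_j-\lambda_{k+1})$ is nonpositive. Therefore
$$kb^2+\sum_jw_j(\lambda_j-b^2)\le\frac{\Phi_k}m+(\lambda_{k+1}-b^2)\Big(\sum_jw_j-k\Big).$$
Since $\lambda_{k+1}\le\|W\|^2/m$, the bound (A.9) shows that the last term has expectation $O(km^{-1/5}\log m)$. ∎

### A.6 Proof of Proposition 4.1

We use the anisotropic local law of [KY17], for identity covariance, in the following form. Let $G(z)=(z-A(\sqrt LW))^{-1}$, where $\operatorname{Im}z=n^{-3/4}$ and $\operatorname{Re}z$ lies in a fixed compact interval $J\subset(c_-,c_+)$. With probability tending to one, uniformly in $z$ and over polynomially many deterministic unit vectors $a,b$,
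$$a^tG(z)b=a^t\big(g_1(z)I_n\oplus g_2(z)I_m\big)b+o(1).$$
Here $g_1$ and $g_2$ are bounded scalar functions whose imaginary parts are negative and bounded away from zero.

Write $A(\sqrt LX)=U\Theta U^t$, where $U$ has two orthonormal columns and $\Theta$ is real, symmetric and invertible. The resolvent of $A(\sqrt LY)$ is
$$G+GU(\Theta^{-1}-U^tGU)^{-1}U^tG .$$
The matrix being inverted has imaginary part bounded below, so the diagonal entries of this resolvent are bounded. Consequently
$$\|u_j\|_\infty^2+\|v_j\|_\infty^2\le Cn^{-3/4}\qquad\text{whenever }\sqrt{L\lambda_j}\in J .$$
For these $j$, the entries of $M=\sigma_ju_jv_j^t$ are $O(n^{-1/4})$.

Up to a term free of $x$, minus twice the log-likelihood of an observation $y$ at mean $x$ is $\ell(y,x)=2L(y/x+\log x)$. It is minimal at $x=y$ and monotone on each side. Moreover,
$$\ell(y,y-e)-\ell(y,y)=L\,e^2y^{-2}\big(1+O(|e|/y)\big).$$
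Fix $0<\delta<\varepsilon$ and put $B^\pm_{il}=Y_{il}^{-2}\mathbf 1\{Y_{il}>\varepsilon\mp\delta\}$. Every entry contributes a nonnegative amount to $T_j$, and for large $n$ the entries with $Y_{il}\le\varepsilon-\delta$ contribute zero. Hence
$$(1-o(1))\,L\sum_{il}M_{il}^2B_{il}^-\le T_j\le(1+o(1))\,L\sum_{il}M_{il}^2B_{il}^+ .$$

The matrices $B^\pm$ have bounded iid entries, so $\|B^\pm-\mathbb EB^\pm\|=O(\sqrt n)$ with probability tending to one. Thus
$$\Big|\sum_{il}u_j(i)^2v_j(l)^2B_{il}^\pm-\mathbb EB_{11}^\pm\Big|\le C\sqrt n\,\|u_j\|_\infty\|v_j\|_\infty\to0 .$$
Letting $\delta\to0$ gives $T_j/m=\gamma L\lambda_j+o(1)$ in probability, uniformly over these $j$.

The empirical distribution of the $L\lambda_j$ converges to $\mu_c$, which has no atoms. The threshold divided by $m$ converges to $c_+^2$. Letting $J$ increase to $(c_-,c_+)$ completes the proof. ∎
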